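# Coexistence beyond Competitive Exclusion from Demographic Noise in a Seasonal Evolutionary Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Moran model in which the fitness of each species depends on which of $k$ environments is in force. Its infinite population limit obeys the competitive exclusion principle: for generic fitnesses at most $k$ species coexist, however the environment fluctuates. We show that finite populations obey a different law. For $k\ge3$ and $0<\gamma<1/8$, the largest number of species that can coexist for $\exp(N^\gamma)$ generations in a population of large size $N$ is $k/\gamma$, up to absolute constant factors. The upper bound holds for all fitnesses and all environment processes. The lower bound is attained by explicit communities, started near equal frequencies, with two seasons of length $\log N$. Their fitnesses range over an open set that depends on $N$, and some dependence on $N$ is necessary. A similar construction keeps three species in two environments for $\exp(c\log^2N)$ generations. In both cases the force that maintains coexistence is demographic noise.

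**Keywords:** stochastic evolutionary game, fluctuating environment, competitive exclusion, demographic stochasticity, extinction time

## 1 Introduction

The competitive exclusion principle says that $k$ resources support at most $k$ species. When per capita growth rates are linear in $k$ limiting factors, it is a theorem for generic parameters (Volterra 1928; Levin 1970; Hofbauer and Sigmund 1998). If there are more species than factors, some linear combination of log abundances is unaffected by competition. It moves at constant speed, and this forces a species out.

The argument does not require equilibrium, and it survives environmental fluctuations that preserve the linear relation between growth rates. Chesson and Huntly (1997) made this point for harsh and variable conditions. Hening and Nguyen (2020) proved versions for white noise and for random switching. Tung and Durrett (2022) used it to show that three species cannot coexist in a Volterra model with two seasons. Familiar ways around the principle add limiting factors (Chesson and Warner 1981), use nonlinear responses (Levins 1979; Armstrong and McGehee 1980), or impose an exact trade-off which makes the speed zero (Posfai et al. 2017).

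Popovic and Peuckert (2018) studied a finite population with such a trade-off, consisting of two specialists and one generalist in two environments. They showed that the frequencies diffuse along a line of equilibria, and that a first species is lost after order $N$ generations. They attributed this coexistence to environmental and demographic randomness acting together. They left open what happens when the environment changes on a time scale between one and $N$ generations. Their work suggests a basic question. Can demographic noise in a changing environment stabilize a community that the exclusion principle forbids, and if so, how large can that community be?

Demographic noise is known to create selection of order $1/N$, which can alter fixation probabilities and reverse weak deterministic selection (Gillespie 1974; Parsons and Quince 2007; Constable et al. 2016). It can also favour generalists (Butterworth and Rogers 2026). Two earlier results are closer to our question. Okuyama (2015) found in simulations that demographic noise can sustain consumer–resource cycles on which a second consumer persists. Hening and Nguyen (2020) proved coexistence of two species on one resource under a noise whose per capita variance increases with abundance. The per capita variance of demographic noise decreases with abundance, so its direct effect is to penalize rare species (Lande 1998).

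We answer the question for the model of Popovic and Peuckert with any number of species and $k\ge3$ environments. For every $n\ge4$ we construct $n$ species which, started near equal frequencies, coexist in three environments for $\exp(cN^{1/(2n)})$ generations. The environment alternates between two seasons of $\log N$ generations, and the fitnesses lie in an open set depending on $N$. For generic fitnesses in that set, the deterministic dynamics keeps at most three species. We also prove an upper bound on the extinction time that is uniform over fitnesses and environments. Together these show that, for $\gamma<1/8$, order $k/\gamma$ species and no more can be sustained for $\exp(N^\gamma)$ generations.

Long persistence of a finite population is usually traced to an attractor of its mean dynamics (Faure and Schreiber 2014). Our generic communities have no attractor containing all their species. Instead, most species pass through a seasonal bottleneck, where noise lowers their log abundance. Competition transfers a small fraction $\varepsilon$ of this loss to the next species in a chain. The transferred mean is proportional to $\varepsilon$, while the transferred variance is proportional to $\varepsilon^2$. Noise in one species therefore acts as an almost deterministic force on another, and the seasons make this force a restoring one.

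## 2 Stochastic Evolutionary Game with Seasons

### 2.1 Individual based model in a fluctuating environment

There are $N\ge2$ individuals, $n$ species and $k$ environments. Species $i$ has fitness $w_{i\alpha}\ge0$ in environment $\alpha$. We write $w_\alpha$ for the columns of the matrix $w$ and assume that none is zero.

Replacement events occur at rate $N$, so time is measured in generations. At an event at time $t$, an environment $\alpha$ is drawn from a probability vector $q(t)$, and a parent is chosen with probability proportional to its fitness in $\alpha$. Its offspring replaces an independently and uniformly chosen individual. The *environment process* $q$ may be any predictable process. In particular, it may depend on the past of the population.

Let $X_i$ be the size of species $i$. The jump $X\to X+\mathbf e_i-\mathbf e_j$ has rate $X_if_iX_j/N$, where

$$f_i=\sum_{\alpha=1}^k q_\alpha(t)\,\frac{w_{i\alpha}}{x\cdot w_\alpha},\qquad x=X/N. \tag{1}$$

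Rescaling a column of $w$ does not change the process. All species are present initially, and $\tau$ is the time at which the first one is lost. Popovic and Peuckert (2018) treat a constant $q$ with $w_1=(1,0,\frac12)$ and $w_2=(0,1,\frac12)$.

Throughout, $|\cdot|$ is the maximum norm, and functions of vectors act coordinatewise. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the numbers of species and environments. Terms $o(1)$ tend to zero uniformly as $N\to\infty$.

### 2.2 Competitive exclusion in infinite and finite populations

The mean dynamics is

$$\dot x_i=x_i(f_i-1). \tag{2}$$

Its growth rates are linear in the $k$ limiting factors $q_\alpha/(x\cdot w_\alpha)$. For $n>k$, call $w$ *generic* if any $k+1$ rows of the $n\times(k+1)$ matrix $(w\,|\,\mathbf 1)$ are linearly independent. Generic matrices form an open dense set. The following is Volterra's principle in our setting.

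**Proposition 1.** *If $w$ is generic, then for every $q(\cdot)$ and every solution of (2) in the open simplex, the $(k+1)$-th largest coordinate of $x(t)$ tends to zero exponentially fast.*

In a finite population a linear relation between fitnesses still forces an extinction. However, the time bound depends on how unequal the coefficients of the relation are.

**Proposition 2.** *Scale each column of $w$ to have largest entry $1$. Suppose that $u\in\mathbb R^n\setminus\{0\}$ has $u_i=0$ or $|u_i|\ge2$ for each $i$, and $|u\cdot w_\alpha|\le 1/(4N^2)$ for each $\alpha$. Then, for every environment process and initial state,*

$$\mathbb E\tau\le(2N)^{1+\|u\|_1}.$$

If $n>k$ and $w$ is fixed, a multiple of an exact relation gives a bound that is polynomial in $N$. Longer coexistence therefore requires fitnesses that depend on $N$. Approximate integer relations give a bound that covers this case too.

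**Theorem 1.** *If $n>k$, then for every fitness matrix, environment process and initial state,*

$$\log\mathbb E\tau\le\Big(1+2n\,(8nN^2)^{k/(n-k)}\Big)\log(2N).$$

### 2.3 Short time dynamics of a seasonal community

Fix $n\ge4$, and put $\varepsilon=N^{-1/(2n)}$ and $T=\log N$. Define an $n\times3$ matrix $v$ by

$$v_{i1}=i,\qquad v_{i2}=n+1-i+a_i,\qquad v_{i3}=n+1-i-a_i,\qquad a_i=(-\varepsilon)^{i-1}-\frac{2(n-i)}{n(n-1)}. \tag{3}$$

The environment has period $2T$ and consists of a *harsh* and a *mild* season:

$$q(t)=(1,0,0)\ \text{ on }[0,T),\qquad q(t)=(\tfrac12,\tfrac14,\tfrac14)\ \text{ on }[T,2T). \tag{4}$$

Let $v^0$ be the limit of $v$ as $\varepsilon\to0$. Its entries are positive, and its column span is

$$\mathcal V=\operatorname{span}\{\mathbf 1,\ (1,2,\dots,n),\ \mathbf e_1\}.$$

For $x\in(0,\infty)^n$, let $f^0(t,x)$ be given by (1) with $w=v^0$. In the mild season $f^0=\mathbf 1$ on the coexistence subspace

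$$\Gamma=\{x\in(0,\infty)^n:\ x\cdot v^0_\alpha=\tfrac{n+1}2,\ \alpha=1,2,3\},$$

which contains $\mathbf 1/n$. We use the notation

$$\ell_i=\log(nx_i),\qquad \lambda_i(\ell)=\ell_i-\tfrac in\ell_n,\qquad \mathcal C=\{x:\ \tfrac12\le nx_i\le2\text{ for all }i\}.$$

Put $\eta=\varepsilon^{1/4}$. An *approximate orbit* is a positive, absolutely continuous path satisfying

$$\frac d{dt}\log x_i=e^{\omega_i(t)}f_i^0(t,x)-1\quad\text{with }|\omega(t)|\le\eta .$$

An approximate orbit on a shorter interval extends to $[0,2T]$ by taking $\omega=0$.

Let $\beta=(n-1)/(2n)$. Set $h(t)=t/n$ on $[0,T]$ and $h(t)=\big(T/n-\beta(t-T)\big)_+$ on $[T,2T]$.

**Proposition 3.** *The following hold uniformly over approximate orbits with $x(0)\in\mathcal C$.*

*(a) $x_i(t)\asymp e^{-(n-i)h(t)}$ for all $i$ and $0\le t\le2T$.*

*(b) For $i<n$,*

$$\int_0^{2T}\frac{1+f_i^0}{2Nx_i}\,dt=(b_i+o(1))\,\varepsilon^{2i}e^{-\lambda_i(\ell(0))},\qquad b_i=\frac{n^{2-i/n}(n+1)}{(n-1)(n-i)}.$$

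*(c) If $\xi\in\Gamma\cap\mathcal C$ and $\log x(0)-\log\xi\in\mathcal V$, then $x(2T)=\xi+o(1)$.*

Thus species $n$ nearly takes over in the harsh season, while species $i$ falls to order $N^{i/n}$ individuals. The mild season returns the community to $\Gamma$. The integral in (b) is, to leading order, the amount by which demographic noise lowers $\log X_i$ during a cycle. We call it the *load* of species $i$.

To describe how the loads vary along $\Gamma$, define for $2\le j\le n-2$

$$d_j=\frac{n-j-1}3>0,\qquad U_j(\ell)=\sum_{i=j}^n(j+d_j-i)(\ell_i-\ell_n). \tag{5}$$

**Proposition 4.** *The linear map $U=(U_2,\dots,U_{n-2})$ has kernel $\mathcal V$. There are a box $\mathcal B=\prod_j[-\rho_j,\rho_j]$ with all $\rho_j>0$, a constant $\delta>0$ and a smooth map $L:2\mathcal B\to[-\frac12,\frac12]^n$ such that, for $z\in2\mathcal B$,*

$$e^{L(z)}/n\in\Gamma,\qquad U(L(z))=z,$$

$$\operatorname{sgn}(z_j)\,\lambda_{j-1}(L(z))\le-\delta\quad\text{whenever }|z_j|\ge\rho_j/2. \tag{6}$$

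In words, a large value of the $j$-th coordinate on $\Gamma$ deepens the bottleneck of species $j-1$ and increases its load.

### 2.4 Long time coexistence and the number of species

We now give each species a small fitness bonus, which balances its load at equal frequencies. We also allow $m\ge1$ copies of the community, called *blocks*, each with three environments of its own. Put

$$s_i=\frac{m\,b_i\,\varepsilon^{2i}}{2T}\quad(i<n),\qquad s_n=0 .$$

Let $w^N$ be the $mn\times3m$ block diagonal matrix whose blocks have entries $v_{i\alpha}/(1-s_i)$. In each block the three environments have the probabilities (4), divided by $m$.

**Theorem 2.** *For all $n\ge4$ and $m\ge1$ there is $c>0$ such that the following holds for large $N$. Let $w$ be any nonnegative matrix whose entries are within $N^{-1+1/n}$ of those of $w^N$. Use the periodic environment just described, and start with all frequencies within $c$ of $1/(mn)$. Then*

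$$\mathbb P\Big(\tau\le\exp\big(cN^{1/(2n)}\big)\Big)\le\exp\big(-cN^{1/(2n)}\big).$$

The proof also shows that, outside an event of this probability and for this length of time, every frequency is within a factor $2$ of $1/(mn)$ at the end of each cycle. The allowed set of matrices has nonempty interior, so it contains generic ones. For those, Proposition 1 says that the mean dynamics keeps at most $3m$ of the $mn$ species.

The proof uses small modifications $Z_j$ of the coordinates $U_j$. They vanish on the columns of $v$, and they contain $\ell_{j-1}$ with a positive coefficient of order $\varepsilon$. Over one cycle, $Z_j$ has a restoring drift of order $\varepsilon^{2j-1}$ and a variance of order at most $\varepsilon^{2j}$. Leaving $\mathcal B$ then takes at least $\exp(c/\varepsilon)$ cycles.

Let $n^*(k,\gamma)$ be the largest number of species for which, for every large $N$, some fitness matrix with $k$ columns, some environment process and some initial state give $\mathbb E\tau\ge\exp(N^\gamma)$.

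**Theorem 3 (exclusion principle for finite populations).** *For $k\ge3$ and $0<\gamma<1/8$,*

$$\Big\lfloor\frac k3\Big\rfloor\Big(\frac1{2\gamma}-1\Big)\ \le\ n^*(k,\gamma)\ \le\ k\Big(1+\frac2\gamma\Big).$$

*The lower bound holds with a deterministic periodic $q$ taking two values.*

Both bounds lie between $k/(14\gamma)$ and $3k/\gamma$. An environment that observes the population and reacts to it can therefore improve on two fixed seasons by at most a constant factor in the number of species.

### 2.5 Three species in two environments

The effect already occurs with the numbers of species and environments used by Popovic and Peuckert. In this subsection $T=\log N$ and $\varepsilon=1/T$. Let $v$ have the columns

$$v_1=(1,\ 4-3\varepsilon,\ 4),\qquad v_2=(4,\ 1+3\varepsilon,\ 1).$$

Species $1$ and $3$ are specialists, and species $2$ is intermediate between them. Put

$$\psi(p)=\tfrac{20}9\,2^{3/4}\big(1-p+e^{-3/4}p\big)^{1/4},\qquad s=\frac{\psi(1/2)\,N^{-1/4}}{2T}.$$

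Obtain $w^N$ by dividing the first row of $v$ by $1-s$. Let $q$ alternate between $(1,0)$ and $(\frac12,\frac12)$, in this order, for $T$ generations each.

**Theorem 4.** *There are $c,C>0$ such that the following holds for large $N$. Let the entries of $w$ be within $N^{-1/2}$ of those of $w^N$, use this periodic environment, and start with all frequencies at least $1/4$. Then*

$$\mathbb P\big(\tau\le e^{c\log^2N}\big)\le e^{-c\log^2N}\qquad\text{and}\qquad \mathbb E\tau\le e^{C\log^2N}.$$

## 3 Discussion

Volterra's argument works because the growth rates of log abundances lie in an affine space of dimension at most $k$. In a finite population they also contain the demographic load, which need not lie in that space. The load of a species is determined in the season when it is rare. Its abundance is regulated in the season when it is common. This separation lets the load of one species respond to the abundance of others, so that it serves as an additional limiting factor.

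Our seasons last about $N\log N$ replacement events. This is inside the range, from $N$ to $N^2$ events, that Popovic and Peuckert left open. We do not derive a diffusion limit for that range. We show that, for suitable fitnesses, it contains coexistence lasting longer than every power of $N$.

The communities we construct are special. Their fitnesses are tuned to $N$, although the tolerance is much wider than the nearly neutral scale $1/N$. The stability we prove is local, and the results are asymptotic in $N$. We make no claim about how often such communities arise in nature.

Three questions remain. The first is the exact constant in Theorem 3. The second is whether two environments with periodic seasons can sustain arbitrarily many species for a superpolynomial time. The third is whether a constant $q$ forces $\mathbb E\tau\le N^C$ for $n>k$, uniformly over fitness matrices.

## 4 Appendix: Proofs

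### 4.1 Proofs of Propositions 1 and 2 and Theorem 1

**Proposition 1.** For any set of $k+1$ species, genericity gives a vector $u$ supported on that set with $u\cdot w_\alpha=0$ for all $\alpha$ and $\sum_iu_i=1$. By (2), $\frac d{dt}\sum_iu_i\log x_i=-1$. Since all $x_i\le1$, the product $\prod_{u_i>0}x_i^{u_i}$ is at most a constant times $e^{-t}$. So the smallest frequency in each such set decays exponentially. There are finitely many sets. ∎

**Proposition 2.** Replacing $u$ by $-u$ if necessary, assume $\sum_iu_i\le0$. Then $u_{j_0}\le-2$ for some $j_0$. Put $g_i(y)=y^{u_i}$ for $y\ge1$, put $g_i(0)=2^{|u_i|}$, and let $F(X)=\prod_ig_i(X_i)$. On the whole state space,

$$\max F/\min F\le(2N)^{\|u\|_1}.$$

Fix a state with all $X_i\ge1$, and write

$$B_i=\frac{g_i(X_i+1)}{g_i(X_i)},\qquad D_i=\frac{g_i(X_i-1)}{g_i(X_i)}.$$

The functions $y^{u_i}$ and $y^{-u_i}$ are both convex. Hence

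$$B_i\ge1+\frac{u_i}{X_i},\qquad \min\Big(D_i,\frac1{B_i}\Big)\ge1-\frac{u_i}{X_i}.$$

When $X_i=1$, the bound on $D_i$ follows from $2^{|u_i|}\ge1+|u_i|$. For $i=j_0$ we have the stronger bound

$$D_i\ge\frac1{B_i}=\Big(1+\frac1{X_i}\Big)^{|u_i|}\ge1-\frac{u_i}{X_i}+\frac1{X_i^2}.$$

Given that the parent is of species $i$, an event multiplies $F$ on average by

$$B_i\Big(\sum_{j\ne i}x_jD_j+\frac{x_i}{B_i}\Big)\ge B_i\Big(1-\frac1N\sum_ju_j+\frac1{NX_{j_0}}\Big)\ge B_i(1+N^{-2}).$$

In environment $\alpha$ we have $X\cdot w_\alpha\ge1$, so the average of $B_i$ over the parent is

$$\sum_i\frac{X_iw_{i\alpha}}{X\cdot w_\alpha}B_i\ge1+\frac{u\cdot w_\alpha}{X\cdot w_\alpha}\ge1-\frac1{4N^2}.$$

Thus every event up to $\tau$ multiplies $F$ on average by at least $1+1/(2N^2)$, whatever the environment. Events occur at rate $N$, so the drift of $F$ before $\tau$ is at least $\min F/(2N)$. Dynkin's formula gives $\mathbb E(\tau\wedge t)\le2N\max F/\min F$. Now let $t\to\infty$. ∎

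**Theorem 1.** We use Dirichlet's box principle. Scale the columns as in Proposition 2, and let

$$Q=\lfloor(8nN^2)^{k/(n-k)}\rfloor+1.$$

For $z\in\{0,\dots,Q-1\}^n$, the point $(z\cdot w_\alpha)_\alpha$ lies in $[0,nQ)^k$. Divide this cube into $(8nQN^2)^k<Q^n$ cubes of side $1/(8N^2)$. Two distinct vectors $z,z'$ are mapped into the same small cube. Proposition 2 applies to $u=2(z-z')$, and $\|u\|_1\le2n(Q-1)$. ∎

### 4.2 Proof of Proposition 3

Let $S=\sum_ix_i$. Since $\sum_ix_if_i^0=1$, we have $\dot S=1-S+O(\eta)$. For large $N$ it follows that $S\in[\frac12,2]$ and $S(t)=1+O(e^{-t}+\eta)$. In each season $f^0$ is bounded and Lipschitz on the region $\frac12\le S\le 2$. Therefore

$$\frac d{dt}\log x=f^0(t,x)-\mathbf 1+O(\eta), \tag{7}$$

and the accumulated error $O(\eta T)$ is $o(1)$.

*The harsh season.* Put $\phi(t)=\int_0^t ds/(x\cdot v_1^0)\ge0$. By (7),

$$x_i(t)=x_i(0)\,e^{i\phi(t)-t+o(1)}\qquad(t\le T).$$

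Hence $x_n\asymp S\asymp1$, so $\phi(t)=t/n+O(1)$. This proves (a) on $[0,T]$.

For $t\in[T/2,T]$ it follows that $x_n=1+o(1)$. This determines $\phi$ up to $o(1)$ and gives

$$x_i(t)=(1+o(1))\,x_i(0)\,x_n(0)^{-i/n}\,e^{-(n-i)h(t)}. \tag{8}$$

*The recovery.* Let $T_1=T+T/(n\beta)\le5T/3$ be the time at which $h$ returns to zero, and let $R=\sum_{i<n}x_i$. The last row of $v^0$ is $(n,1,1)$. In the mild season, therefore,

$$f_i^0(\mathbf e_n)=\frac i{2n}+\frac{n+1-i}2=1+\beta(n-i).$$

For $t\ge T$ we have $|x-\mathbf e_n|\le C(R+\eta)$. By (7) and (8), for $T\le t\le T_1$,

$$x_i(t)=x_i(0)\,x_n(0)^{-i/n}\exp\Big(-(n-i)h(t)+o(1)+O\Big(\int_T^tR\,ds\Big)\Big).$$

As long as $\int_T^tR\,ds\le1$, this gives $R(t)\le C_1e^{-h(t)}$, and hence

$$\int_T^tR\,ds\le C_1e^{-h(t)}/\beta.$$

Choose a constant $t_0$ with $C_1e^{-\beta t_0}/\beta\le\frac12$. By continuity, these bounds hold until time $T_1-t_0$. The derivatives in (7) are bounded, so (a) holds until $T_1$.

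The integral of $R$ up to $(T+T_1)/2$ is $o(1)$. Consequently (8) holds throughout the window $I=[T/2,(T+T_1)/2]$.

*The relaxation.* For $\xi\in\Gamma\cap\mathcal C$, let

$$V_\xi(x)=\sum_i\Big(x_i-\xi_i-\xi_i\log\frac{x_i}{\xi_i}\Big).$$

Write $y_\alpha=x\cdot v_\alpha^0$ and $y^*=(n+1)/2$. In the mild season $f^0(\xi)=\mathbf 1$, so (7) gives

$$\frac d{dt}V_\xi=-H(x)+O(\eta),\qquad H(x)=\sum_\alpha q_\alpha\frac{(y_\alpha-y^*)^2}{y_\alpha y^*}. \tag{9}$$

Take first $\xi=\mathbf 1/n$. The value of $V_\xi$ at $T_1$ is bounded, so it remains bounded on $[T_1,2T]$. This completes (a). It also gives $\int_{T_1}^{2T}H\,dt\le C$. Hence $H(x(t_1))\le C/T$ at some $t_1\in[T_1,2T]$.

Now take $\xi$ as in (c). Since $f^0-\mathbf 1\in\mathcal V$, equation (7) gives

$$\log x(t_1)-\log\xi=\theta+o(1)\quad\text{with }\theta\in\mathcal V.$$

The vector $\theta$ is bounded, by (a). The bound on $H$ gives $(x(t_1)-\xi)\cdot v_\alpha^0=o(1)$ for each $\alpha$. Therefore

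$$\sum_i\big(x_i(t_1)-\xi_i\big)\big(\log x_i(t_1)-\log\xi_i\big)=o(1),$$

which forces $x(t_1)=\xi+o(1)$. By (9), $V_\xi(x(2T))=o(1)$. This proves (c).

*The load.* Fix $i<n$. On $I$ we have $x=\mathbf e_n+o(1)$, so $f_i^0=1-(n-i)h'+o(1)$. Direct integration gives

$$\int_I\frac{2-(n-i)h'}2\,e^{(n-i)h}\,dt=(1+o(1))\,\frac{n+1/\beta}{n-i}\,N^{1-i/n}.$$

Outside $I$ we have $h\le T/(2n)$, so by (a) the rest of the cycle contributes a lower order term. Part (b) now follows from (8) and the identities

$$\frac{x_n(0)^{i/n}}{x_i(0)}=n^{1-i/n}e^{-\lambda_i(\ell(0))},\qquad n+\frac1\beta=\frac{n(n+1)}{n-1},\qquad N^{-i/n}=\varepsilon^{2i}.\qquad∎$$

### 4.3 Proof of Proposition 4

Clearly $U_j$ vanishes on $\mathbf 1$ and on $\mathbf e_1$. With $K=n-j$,

$$\sum_{i=j}^n(j+d_j-i)(n-i)=\sum_{r=0}^K\Big(r-\frac{2K+1}3\Big)r=0,$$

so it also vanishes on $(1,\dots,n)$. The first nonzero coefficient of $U_j$ is $d_j$, in position $j$. Hence $U$ has rank $n-3$, and its kernel is $\mathcal V$.

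In the coordinates $\ell$, the set $\Gamma$ is a smooth manifold through $0$ with tangent space

$$\mathcal V^\perp=\Big\{\ell:\ \ell_1=0,\ \sum_i\ell_i=\sum_ii\,\ell_i=0\Big\}.$$

The restriction of $U$ to $\mathcal V^\perp$ is invertible. The inverse function theorem therefore gives $L$ near $0$, with $L(0)=0$.

For $\ell\in\mathcal V^\perp$ we have $\sum_{i=2}^n(j+d_j-i)\ell_i=0$. Substituting this in (5) gives

$$U_j(\ell)=-\sum_{i=2}^{j-1}(j+d_j-i)\,\ell_i+\frac{(n-j+1)(n-j+2)}6\,\ell_n .$$

On $\mathcal V^\perp$ we also have $\ell_n=-n\lambda_1$ and $\ell_i=\lambda_i-i\lambda_1$. Thus $(U_2,\dots,U_{n-2})$ is a lower triangular linear function of $(\lambda_1,\dots,\lambda_{n-3})$. Its diagonal entries are $-n^2(n-1)/6$ for $j=2$ and $-(1+d_j)$ for $j\ge3$. Inverting it, we obtain

$$\lambda_{j-1}(L(z))=-\kappa_jz_j+\sum_{i=2}^{j-1}\kappa_{ji}z_i+O(|z|^2),\qquad\kappa_j>0.$$

Take $\rho_j=\rho A^j$. First choose $A$ so large that the sum has absolute value at most $\kappa_j\rho_j/8$ on $2\mathcal B$. Then choose $\rho$ so small that the remainder obeys the same bound, and that $L$ is defined on $2\mathcal B$ with $|L|\le\frac12$. Now (6) holds with $\delta=\min_j\kappa_j\rho_j/4$. ∎

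### 4.4 Proofs of Theorems 2 and 3

We use a standard consequence of the inequality $e^y-1-y\le y^2$ for $|y|\le1$. If $M$ is a compensated jump martingale started at $0$, with jumps bounded by $1/|\vartheta|$, then

$$\exp\big(\vartheta M-\vartheta^2\langle M\rangle\big)\ \text{ is a supermartingale.} \tag{10}$$

**Step 1: decomposition of the log abundances.** Within each block write $x_i=mX_i/N$ and $\ell_i=\log(nx_i)$, suppressing the block index. The factor $m$ cancels the factor $1/m$ in the environment probabilities.

While $\sum_ix_i\in[\frac13,3]$ in every block, the denominators in (1) are bounded above and below. Then $f_i$ is bounded, and

$$f_i=f_i^0(t,x)+O(\varepsilon),\qquad f_i-1=\pi_i+s_if_i+O(\varepsilon^{2n-2}), \tag{11}$$

where $\pi=\pi(t)$ lies in the column span of $v$. Indeed, that span contains $\mathbf 1$, and when $w=w^N$ it contains the vector $((1-s_i)f_i)_i$. The allowed perturbation of $w^N$ has size $N^{-1+1/n}=\varepsilon^{2n-2}$.

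The size $X_i$ increases by one at rate $X_if_i(1-X_i/N)$ and decreases by one at rate $X_i(1-X_if_i/N)$. While all $X_i\ge2$, a Taylor expansion of the logarithm gives

$$\ell_i(t)-\ell_i(0)=\int_0^t(f_i-1-A_i)\,ds+M_i(t),\qquad A_i=\frac{1+f_i}{2X_i}+O\Big(\frac1{X_i^2}+\frac1N\Big). \tag{12}$$

The martingale $M_i$ has jumps of size at most $2/X_i$, and $d\langle M_i\rangle\le C\,dt/X_i$.

**Step 2: good cycles.** Suppose that a cycle starts with $x\in\mathcal C$ in every block, and measure time from its start. Put

$$\mathcal E(t)=\ell(t)-\ell(0)-\int_0^t\big(f^0(s,x(s))-\mathbf 1\big)\,ds .$$

Call the cycle *good* if $|\mathcal E|\le\eta$ on $[0,2T]$ in every block. Let $\sigma$ be the first time this bound fails, or $2T$ if it does not fail. Stop all martingales at $\sigma$.

Multiplying the coordinates of $x$ by factors in $[e^{-\eta},e^\eta]$ changes $f_i^0$ by a factor in the same interval. So $xe^{-\mathcal E}$ is an approximate orbit up to $\sigma$. Proposition 3(a) gives, on $[0,\sigma]$,

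$$\frac1{X_i}\le C\varepsilon^{2i},\qquad\int_0^\sigma\frac{dt}{X_i}\le C\varepsilon^{2\min(i,n-1)}. \tag{13}$$

In particular no species is lost, and Step 1 applies up to $\sigma$.

By (11)–(13), $\mathcal E=M+O(\varepsilon T)$. A bad cycle therefore requires $\sup_t|M_i|>\eta/2$ for some species. The jumps and the bracket of $M_i$ are at most $C\varepsilon^2$. Apply (10) with $\vartheta=\pm\varepsilon^{-3/2}$, together with the maximal inequality. For large $N$,

$$\mathbb P(\text{bad cycle})\le C\exp\big(-\tfrac12\varepsilon^{-5/4}+C\varepsilon^{-1}\big)\le e^{-1/\varepsilon}. \tag{14}$$

On a good cycle $\ell(2T)=O(1)$, so $\int_0^{2T}f_i\,dt=2T+O(1)$ by (12). Combining (11)–(13) with Proposition 3(b), we obtain

$$\ell(2T)-\ell(0)=\theta+\zeta+M(2T), \tag{15}$$

where $\theta$ lies in the column span of $v$, and

$$\zeta_i=m\,b_i\,\varepsilon^{2i}\big(1-e^{-\lambda_i(\ell(0))}+o(1)\big)\quad(i\le n-2),\qquad \zeta_{n-1},\ \zeta_n=O(T\varepsilon^{2n-2}).$$

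These estimates hold for every path of a good cycle.

**Step 3: slow variables.** The column span of $v$ is generated by $\mathbf 1$, $(1,\dots,n)$ and $g=((-\varepsilon)^{i-1})_i$. For $2\le j\le n-2$,

$$U_j(g)=(-\varepsilon)^{j-1}(d_j+O(\varepsilon)),\qquad g_{j-1}-2g_j+g_{j+1}=(-\varepsilon)^{j-2}(1+\varepsilon)^2 .$$

Hence there is $\varepsilon_j=\varepsilon\,(d_j+O(\varepsilon))$ for which the linear functional

$$Z_j(\ell)=U_j(\ell)+\varepsilon_j(\ell_{j-1}-2\ell_j+\ell_{j+1})$$

vanishes on that span. It does not involve $\ell_i$ for $i<j-1$. Its coefficient of $\ell_{j-1}$ is $\varepsilon_j$, and its other coefficients are bounded.

Applying $Z_j$ to (15), we find that on a good cycle

$$\Delta Z_j=\varepsilon^{2j-1}\Big(m\,d_j\,b_{j-1}\big(1-e^{-\lambda_{j-1}(\ell(0))}\big)+o(1)\Big)+Z_j(M(\sigma)). \tag{16}$$

By (13), the stopped martingale $Z_j(M)$ has jumps at most $C\varepsilon^{2j-1}$ and bracket at most $C\varepsilon^{2j}$.

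Next we check that errors transverse to $\Gamma$ do not accumulate. Suppose that a good cycle starts with $x\in\mathcal C$ and $Z\in\mathcal B$. Then $z=U(\ell(0))=Z(\ell(0))+O(\varepsilon)$ lies in $2\mathcal B$, and $\ell(0)-L(z)\in\mathcal V$. Proposition 3(c) gives $\ell(2T)=L(z)+o(1)$. Consequently

$$x(2T)\in\mathcal C,\qquad\ell(2T)=L\big(Z(\ell(2T))\big)+o(1). \tag{17}$$

This error is uniform over all such starting states. The same bound therefore holds after any number of good cycles, as long as each of them starts with $Z\in\mathcal B$.

**Step 4: confinement.** Take the constant in the initial condition so small that, initially, $x\in\mathcal C$ and $|Z_j|<\rho_j/2$ for every $j$ in every block. Let $G_r$ be the event that cycle $r$ is good. Let $\nu$ be the first cycle that is bad or that ends with $Z\notin\mathcal B$ in some block.

Fix a block, an index $j$ and a sign. Let $Y_r$ be the value of $\pm Z_j$ after $r$ cycles, and let $\mathcal F_r$ be the history up to that time.

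If $r<\nu$ and $Y_r\ge\rho_j/2$, then $r\ge1$. By (6) and (17), the first term in (16) then contributes at most $-c\varepsilon^{2j-1}$ to $Y_{r+1}-Y_r$. For any $r<\nu$ it contributes at most $C\varepsilon^{2j-1}$.

Apply (10) to $\pm Z_j(M)$ with $\vartheta=\kappa/\varepsilon$, where $\kappa>0$ is a small constant. On $\{r<\nu\}$,

$$\mathbb E\big[e^{\vartheta(Y_{r+1}-Y_r)}\mathbf 1_{G_{r+1}}\,\big|\,\mathcal F_r\big]\le\begin{cases}\exp\big(\kappa\varepsilon^{2j-2}(-c+C\kappa)\big)\le1,&Y_r\ge\rho_j/2,\\[2pt] \exp\big(C\varepsilon^{2j-2}\big)\le2,&Y_r<\rho_j/2.\end{cases} \tag{18}$$

Let $\Phi_r$ equal $e^{\vartheta Y_{r\wedge\nu}}$ if the first $r\wedge\nu$ cycles are good, and $0$ otherwise. By (18),

$$\mathbb E\Phi_{r+1}\le\mathbb E\Phi_r+e^{\vartheta\rho_j/2},\qquad\text{so}\qquad \mathbb E\Phi_J\le(J+1)e^{\vartheta\rho_j/2}.$$

Markov's inequality gives

$$\mathbb P\big(\nu\le J,\ \text{cycle }\nu\text{ is good},\ Y_\nu>\rho_j\big)\le(J+1)\,e^{-\vartheta\rho_j/2}. \tag{19}$$

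Sum over blocks, indices and signs, and use (14) for the bad cycles. This yields

$$\mathbb P(\nu\le J)\le C(J+1)e^{-c_0/\varepsilon}$$

for some $c_0>0$. On $\{\nu>J\}$ we have $\tau>2TJ$. Taking $J=\lceil e^{c_0/(2\varepsilon)}\rceil$ proves Theorem 2. ∎

**Theorem 3.** If $n>k(1+2/\gamma)$, then $2k/(n-k)<\gamma$, and Theorem 1 gives $\log\mathbb E\tau<N^\gamma$ for large $N$. This is the upper bound.

For the lower bound, apply Theorem 2 with $m=\lfloor k/3\rfloor$ and block size $n=\lceil1/(2\gamma)\rceil-1$. Then $n\ge4$ and $1/(2n)>\gamma$. Any remaining environments are given probability zero. ∎

### 4.5 Proof of Theorem 4

We use the notation of Section 2.5, with $x=X/N$.

*Upper bound.* The columns of $v$ are orthogonal to $(-\varepsilon,1,-1+\varepsilon)$. They are uniformly independent, so the columns of $w$ are orthogonal to a vector within $O(N^{-1/4})$ of this one. For large $N$, that vector multiplied by $3/\varepsilon$ satisfies the hypotheses of Proposition 2, with $\|u\|_1\le C\log N$.

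*One cycle.* Put

$$Z=\log x_2-\varepsilon\log x_1-(1-\varepsilon)\log x_3.$$

Before $\tau$ we have $|Z-\log(x_2/x_3)|\le1$. Consider a cycle starting with $x_1\in[\frac14,\frac34]$ and $|Z|\le T/4$.

Define approximate orbits as before, now with $v$ in place of $v^0$ and with $\eta=N^{-1/16}$. Along such an orbit $\sum_ix_i=1+O(\eta)$, and

$$\frac d{dt}\log\frac{x_2}{x_3}=O(\varepsilon),\qquad\frac d{dt}\log x_1=\chi(x_1)+O(\varepsilon).$$

In the first and second seasons respectively,

$$\chi(y)=-\frac{3(1-y)}{4-3y}\qquad\text{and}\qquad\chi(y)=\frac{9(1-y)(1-2y)}{2(4-3y)(1+3y)}.$$

In the first season $x_1$ decreases. As in Section 4.2,

$$x_i(t)=x_i(0)e^{v_{i1}\phi(t)-t+o(1)},\qquad 0\le\phi(t)\le2t.$$

Since $\varepsilon\phi=O(1)$, summing over $i$ gives $\phi(t)=t/4+O(1)$. Thus $3\varepsilon\phi(T)=\frac34+o(1)$. The relation $x_2(T)+x_3(T)=1+o(1)$ now gives

$$Nx_1(T)=(1+o(1))\,N^{1/4}\,x_1(0)\,\big(e^{-3/4}x_2(0)+x_3(0)\big)^{-1/4}. \tag{20}$$

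In the second season $\chi(0)=9/8$. So $\log x_1$ grows at rate at least $1$ until $x_1$ reaches a small fixed constant, which takes time at most $3T/4+O(1)$. The function $\chi$ is positive on $[0,\frac12)$ and negative on $(\frac12,1)$. Hence $x_1$ stays below $\frac34$, and $x_1(2T)=\frac12+o(1)$.

The ratio $x_2/x_3$ changes by a bounded factor during the cycle. Therefore $Nx_2$ and $Nx_3$ are at least $cN^{3/4}$ throughout.

Moving away from time $T$ in either direction, $1/x_1$ decays exponentially at a rate bounded below, for as long as $x_1\le\frac14$. On bounded time windows the two rates are $\frac34+o(1)$ and $\frac98+o(1)$. The corresponding values of $f_1$ are $\frac14+o(1)$ and $\frac{17}8+o(1)$. Dominated convergence gives

$$\int_0^{2T}\frac{1+f_1}{2Nx_1}\,dt=\frac{\frac56+\frac{25}{18}+o(1)}{Nx_1(T)}=\frac{\frac{20}9+o(1)}{Nx_1(T)}. \tag{21}$$

*The stochastic cycle.* Define good cycles and $\sigma$ as in Step 2 of Section 4.4. By (12) and the bounds above, $\mathcal E=M+O(N^{-1/4})$ up to $\sigma$. The jumps and the bracket of $M_1$ are at most $CN^{-1/4}$. Those of $M_2$ and $M_3$ are at most $CTN^{-3/4}$. Applying (10) with $\vartheta=\pm N^{1/8}$ shows that a cycle is bad with probability at most $C\exp(-N^{1/16}/2)$.

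The second identity in (11) holds with $(s_1,s_2,s_3)=(s,0,0)$ and with error $O(N^{-1/2})$. On a good cycle $\int_0^{2T}f_1\,dt=2T+O(1)$, so

$$\Delta Z=\varepsilon\Big(\int_0^{2T}\frac{1+f_1}{2X_1}\,dt-2Ts\Big)+o(\varepsilon N^{-1/4})+\widetilde M(\sigma).$$

Here $\widetilde M=M_2-\varepsilon M_1-(1-\varepsilon)M_3$ has jumps at most $C\varepsilon N^{-1/4}$ and bracket at most $C\varepsilon^2N^{-1/4}$. The remaining terms are always $O(\varepsilon N^{-1/4})$.

A cycle that follows a good one starts with $x_1=\frac12+o(1)$. Write $p=x_2/(x_2+x_3)$ at its start. If it is good, then (20) and (21) give

$$\Delta Z=\varepsilon N^{-1/4}\big(\psi(p)-\psi(\tfrac12)+o(1)\big)+\widetilde M(\sigma).$$

*Confinement.* If $Z\ge T/8$ then $p=1-o(1)$, and if $Z\le-T/8$ then $p=o(1)$. The function $\psi$ is strictly decreasing. In both cases, therefore, the drift points towards zero and has size at least $c\varepsilon N^{-1/4}$.

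Initially $Z=O(1)$. The bounds $1$ and $2$ in (18) thus hold for $Y=\pm Z$ and $\vartheta=\kappa/\varepsilon=\kappa T$, with $T/4$ in place of $\rho_j$. As in (19),

$$\mathbb P(\tau\le2TJ)\le2(J+1)\,e^{-\kappa T^2/8}+CJ\exp(-N^{1/16}/2).$$

Taking $J=\lceil e^{\kappa T^2/16}\rceil$ completes the proof. ∎
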